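# Additive Castaing Representations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Steiner points fill every convex compact subset of $\mathbb R^n$ by countably many selections that are continuous and Minkowski additive. We ask in which Banach spaces the bounded closed convex sets can be represented in this way. A single additive selection, with no regularity assumed, exists if and only if the space is reflexive. An additive Castaing representation exists if and only if the space is separable and reflexive. The same condition characterizes the existence of an additive selection that is continuous from the Hausdorff metric to the weak topology. No additive selection is norm continuous in an infinite-dimensional Hilbert space. In contrast, we construct a norm continuous additive Castaing representation in every separable reflexive space with an asymptotic $c_0$ dual, in particular in Tsirelson's space.

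**Keywords:** Steiner point, Minkowski additive selection, Castaing representation, reflexivity, Tsirelson space, random sets

## 1 Introduction

A Castaing representation describes a multifunction by countably many selections whose values are dense in each image. For convex compact images in $\mathbb R^n$, Dentcheva [4] obtained such a representation from the generalized Steiner points
$$\mathrm{St}_\alpha(C)=\int\nabla\sigma_C(p)\,\alpha(dp),$$
where $\sigma_C$ is the support function of $C$ and $\alpha$ is a probability measure with a smooth density. These maps are continuous and respect Minkowski addition. They also commute with set-valued integration [1]. Unlike the classical Steiner point, they need no rotation invariant measure, so the formula is not tied to finite dimensions. This suggests the question studied here: *in which Banach spaces do the bounded closed convex sets admit an additive Castaing representation, and how regular can it be?*

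Continuity and additivity are easy to obtain separately. Michael's theorem [11] gives a continuous selection of the bounded closed convex sets in every Banach space. Lexicographic maximization gives an additive selection of the weakly compact convex sets; see [16] for $\mathbb R^n$. Rutsky [13] proves general theorems on linear selections under a hypothesis of compactness type, and shows by an example that this hypothesis cannot simply be dropped.

Two obstructions in infinite dimensions are well known. Vitale [15] showed that the classical Steiner point has no continuous extension to the convex compact subsets of Hilbert space. Przesławski and Yost [12] showed that no infinite-dimensional Banach space has a uniformly continuous selection. Neither result excludes selections that are additive and merely continuous.

We prove the following statements about selections defined on all nonempty bounded closed convex subsets of a real Banach space $X$.

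1. An additive selection exists if and only if $X$ is reflexive (Theorem 3.3). No continuity or measurability is assumed.
2. An additive Castaing representation exists if and only if $X$ is separable and reflexive. This is also equivalent to the existence of one weakly continuous additive selection (Theorem 4.1).
3. No additive selection is norm continuous if $X$ contains a normalized uniformly weakly null sequence (Theorem 5.2). This covers infinite-dimensional Hilbert spaces and $\ell_p$, $L_p[0,1]$ for $1<p<\infty$.
4. A norm continuous additive Castaing representation exists if $X$ is separable and reflexive and $X^*$ is asymptotic $c_0$ (Theorem 5.5). Tsirelson's space is an infinite-dimensional example.

The existence assertions in 1 and 2 use standard tools. The contributions are their converses, together with 3 and 4. The last two statements do not fully characterize norm continuity; Remark 5.6 describes the gap. The final section gives consequences for multifunctions and random sets.

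## 2 Generalized Steiner Points in Reflexive Spaces

Let $X\ne\{0\}$ be a real Banach space, and let $\mathbb B$ and $\mathbb B^*$ be the closed unit balls of $X$ and $X^*$. We write $\mathcal C(X)$ for the family of nonempty bounded closed convex subsets of $X$. A sum of such sets always means the closure of their Minkowski sum. We put $\sigma_C(p)=\sup_{x\in C}\langle p,x\rangle$ and $\|C\|=\sup_{x\in C}\|x\|$. The Hausdorff distance is
$$d_{\rm H}(A,B)=\sup_{p\in\mathbb B^*}|\sigma_A(p)-\sigma_B(p)|.$$

**Definition 2.1** An *additive selector* is a map $s:\mathcal C(X)\to X$ with $s(C)\in C$ and $s(A+B)=s(A)+s(B)$. It is *weakly continuous*, resp. *norm continuous*, if it is continuous from $d_{\rm H}$ to the weak, resp. norm, topology. An *additive Castaing representation* is a countable family $\{s_n\}$ of additive selectors with $C=\operatorname{cl}\{s_n(C):n\ge1\}$ for every $C\in\mathcal C(X)$.

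For an additive selector, the function $t\mapsto s(tC)$ is additive on $[0,\infty)$ and bounded on $[0,1]$. Hence $s(tC)=ts(C)$ for $t\ge0$. Also $s(C+x)=s(C)+x$. Any identity $\sum\sigma_{A_i}=\sum\sigma_{B_j}$ between finite sums implies $\sum s(A_i)=\sum s(B_j)$.

For the rest of this section, $X$ is separable and reflexive. Fix a sequence $(q_n)$ dense in the unit sphere of $X^*$. Put $\xi=\sum_n2^{-n}\gamma_nq_n$, where the $\gamma_n$ are independent and uniform on $[-1,1]$. Let $\mathcal M$ be the countable set of finite rational convex combinations of the laws of $kq_j+\xi$, where $j\ge1$ and $k\ge2$ are integers. These laws are cube measures, and the next lemma is classical (see [2, Chapter 6]).

**Lemma 2.2** *For $\alpha\in\mathcal M$, a continuous convex function $\varphi$ on $X^*$ has a unique subgradient $\nabla\varphi(p)\in X$ at $\alpha$-almost every $p$.*

**Proof:** The Borel set where $\varphi$ has no two-sided derivative in the direction $q_n$ meets every line parallel to $q_n$ in a countable set. It is null by Fubini's theorem. Outside the union of these sets, any two subgradients agree on every $q_n$ and therefore coincide. $\square$

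In Section 5 the support function will have to be modified, so we allow for this now.

**Definition 2.3** A *potential* assigns to each $C\in\mathcal C(X)$ a continuous convex function $\varphi_C$ on $X^*$ such that

- (P1) $\varphi_{A+B}=\varphi_A+\varphi_B$;
- (P2) $\varphi_C-\sigma_C$ is bounded for each $C$;
- (P3) $\varphi_{C_k}\to\varphi_C$ pointwise whenever $d_{\rm H}(C_k,C)\to0$.

The corresponding *generalized Steiner points* are
$$\mathrm{St}^\varphi_\alpha(C)=\int\nabla\varphi_C(p)\,\alpha(dp),\qquad\alpha\in\mathcal M.$$
For the potential $\varphi_C=\sigma_C$ we write $\mathrm{St}_\alpha$.

**Theorem 2.4** *Let $X$ be separable and reflexive. For every potential, $\{\mathrm{St}^\varphi_\alpha:\alpha\in\mathcal M\}$ is an additive Castaing representation by weakly continuous selectors.*

**Proof:** If $x\in\partial\varphi_C(p)$ and $q\in X^*$, then (P2) gives
$$\langle q,x\rangle\le\lim_{t\to\infty}t^{-1}\big(\varphi_C(p+tq)-\varphi_C(p)\big)=\sigma_C(q).$$
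Thus $x\in C$. Each $\langle q,\nabla\varphi_C(\cdot)\rangle$ is almost everywhere a limit of difference quotients. By the Pettis measurability theorem, the integral exists in the Bochner sense, and it lies in $C$. Additivity follows from (P1).

Let $C_k\to C$. For almost every $p$, all the functions $\varphi_{C_k}$ and $\varphi_C$ have unique subgradients at $p$. By (P3), every weak cluster point of the bounded sequence $\nabla\varphi_{C_k}(p)$ belongs to $\partial\varphi_C(p)$. Hence
$$\nabla\varphi_{C_k}(p)\to\nabla\varphi_C(p)\quad\text{weakly, for $\alpha$-almost every }p.\tag{1}$$
Dominated convergence gives weak continuity.

Density follows by a separation argument, as in [4]. Put $K=\sup|\varphi_C-\sigma_C|$. A subgradient $x$ at $p=kq_j+\xi$ satisfies
$$\langle p,x\rangle\ge\varphi_C(p)-\varphi_C(0)\ge\sigma_C(p)-2K.$$
Since $\|\xi\|\le1$, we obtain $\langle q_j,x\rangle\ge\sigma_C(q_j)-2(K+\|C\|)/k$. The closure of $\{\mathrm{St}^\varphi_\alpha(C):\alpha\in\mathcal M\}$ is therefore a closed convex subset of $C$ whose support function equals $\sigma_C$ at every $q_j$. It must be $C$. $\square$

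## 3 Additive Selectors and Reflexivity

We now let $X$ be arbitrary. An additive selector $s$ comes with no integral formula. The next two lemmas recover an approximate formula for some of its coordinates. The first patches many local modifications of support functions into one bounded set.

**Lemma 3.1** *Let $Q\in\mathcal C(X)$ be symmetric about $0$, and let $0<\theta_0<\theta_1\le1$. Let $P_i,A_i,A_i'\in\mathcal C(X)$, $i=1,\dots,n$, be subsets of $Q$. Assume that for every $p\in X^*$:*

*(i) at most $N$ indices $i$ satisfy $\sigma_{P_i}(p)>\theta_0\sigma_Q(p)$;*

*(ii) $\sigma_{A_i}(p)=\sigma_{A_i'}(p)$ whenever $\sigma_{P_i}(p)\le\theta_1\sigma_Q(p)$.*

*Then, for every additive selector $s$ and all choices of signs,*
$$\sum_{i=1}^n\pm\big(s(A_i)-s(A_i')\big)\in LQ,$$
*where $L$ depends only on $N,\theta_0,\theta_1$.*

**Proof:** Exchanging $A_i$ and $A_i'$ where necessary, we may take all signs positive. Put $\lambda=2/(\theta_1-\theta_0)$ and $\mu=1+\lambda\theta_0=\lambda\theta_1-1$. Define
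$$u_i=\sigma_{A_i}+\lambda\sigma_{P_i}-\mu\sigma_Q,$$
and define $u_i'$ in the same way from $A_i'$.

Both functions are nonpositive where $\sigma_{P_i}\le\theta_0\sigma_Q$, and nonnegative where $\sigma_{P_i}>\theta_1\sigma_Q$. By (ii), their positive parts satisfy $u_i^+-(u_i')^+=\sigma_{A_i}-\sigma_{A_i'}$ everywhere. By (i),
$$N\mu\sigma_Q+\sum_iu_i^+=\max_{|J|\le N}\Big[\sum_{i\in J}(\sigma_{A_i}+\lambda\sigma_{P_i})+(N-|J|)\mu\sigma_Q\Big].$$
The right side is the support function of a set $G\in\mathcal C(X)$ contained in $N(1+\lambda)Q$. The functions $u_i'$ give a set $G'$ in the same way, and
$$\sigma_G+\sum\sigma_{A_i'}=\sigma_{G'}+\sum\sigma_{A_i}.$$
The sum in the statement equals $s(G)-s(G')\in2N(1+\lambda)Q$. $\square$

We denote by $\sigma_C'(p;b)$ the one-sided derivative of $\sigma_C$ at $p$ in the direction $b$. It is additive and positively homogeneous in $C$, and it lies between $-\sigma_C(-b)$ and $\sigma_C(b)$.

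**Lemma 3.2** *Let $(x_j)$ be bounded in $X$, and let $b_m\in X^*$ satisfy $\langle b_m,x_j\rangle=\delta_{mj}$. Write $p_j=\langle p,x_j\rangle$, and put*
$$D=\overline{\operatorname{conv}}\{\pm x_j:j\ge1\},\qquad\Omega_m=\Big\{p\in X^*:\ \sup_{j\ne m}|p_j|=1,\ |p_m|\le2\Big\}.$$
*For every additive selector $s$, there are numbers $\kappa_m\ge 0$ tending to $0$ and finitely additive probabilities $\nu_m$, defined on all subsets of $\Omega_m$, such that*
$$\langle b_m,s(C)\rangle\le\int\sigma_C'(p;b_m)\,\nu_m(dp)+\kappa_m\tag{2}$$
*for all $C\in\mathcal C(X)$ contained in $D$.*

**Proof:** Define
$$\kappa_m=\sup_{C\subset D}\Big[\langle b_m,s(C)\rangle-\sup_{p\in\Omega_m}\sigma_C'(p;b_m)\Big]\in[0,2].$$
We first show that $\sum\kappa_m<\infty$. Choose $C_m\subset D$ and $\beta_m>\sup_{\Omega_m}\sigma'_{C_m}(\cdot\,;b_m)$ such that
$$\langle b_m,s(C_m)\rangle-\beta_m\ge\kappa_m-2^{-m}.$$
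Put $C_m'=\{x\in C_m:\langle b_m,x\rangle\le\beta_m\}$.

Let $p\in\Omega_m$, and let $w_l\in C_m$ satisfy $\langle p,w_l\rangle\to\sigma_{C_m}(p)$. Then
$$\limsup_l\langle b_m,w_l\rangle\le\sigma'_{C_m}(p;b_m)<\beta_m.$$
Hence $C_m'$ is nonempty and $\sigma_{C_m'}(p)=\sigma_{C_m}(p)$. By homogeneity, this equality holds whenever $|p_m|\le2\sup_{j\ne m}|p_j|$. (If that supremum is zero, $p$ vanishes on $D$.)

We apply Lemma 3.1 with $P_m=[-x_m,x_m]$ and
$$Q=\overline{\operatorname{conv}}\{\pm x_i\pm x_j:i\ne j\},\qquad\sigma_Q(p)=\sup_{i\ne j}(|p_i|+|p_j|).$$
Here $D\subset Q\subset2D$. At most one index satisfies $|p_m|>\frac12\sigma_Q(p)$. Moreover, $|p_m|\le\frac23\sigma_Q(p)$ implies $|p_m|\le2\sup_{j\ne m}|p_j|$. Thus the vectors $z_m=s(C_m)-s(C_m')$ satisfy $\sum_{m\le n}\pm z_m\in2LD$, with an absolute constant $L$.

Every functional $\sum_{m\le n}\pm b_m$ is bounded by $1$ on $D$. Averaging over independent uniform signs $\varepsilon_m$ gives
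$$\sum_{m\le n}\langle b_m,z_m\rangle=\mathbb E\Big\langle\sum_{m\le n}\varepsilon_mb_m,\sum_{m\le n}\varepsilon_mz_m\Big\rangle\le2L.$$
Since $s(C_m')\in C_m'$, we have $\langle b_m,z_m\rangle\ge\kappa_m-2^{-m}$. So $\sum\kappa_m<\infty$.

The measures come from the separation argument used for Pietsch's domination theorem. The functions
$$\sigma_C'(\cdot\,;b_m)-\langle b_m,s(C)\rangle+\kappa_m,\qquad C\subset D,$$
form a convex subset of $\ell_\infty(\Omega_m)$. This subset misses the open convex cone $\{g:\sup g<0\}$. Hence some nonzero positive functional is nonnegative on it. After normalization, this functional is the required $\nu_m$. $\square$

We use the following theorem of James [6]. If $X$ is not reflexive, there are bounded sequences $(x_j)$ in $X$ and $(a_n)$ in $X^*$ such that
$$\langle a_n,x_j\rangle=1\ \text{ for }j\ge n,\qquad\langle a_n,x_j\rangle=0\ \text{ for }j<n.\tag{3}$$

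**Theorem 3.3** *A Banach space admits an additive selector if and only if it is reflexive.*

**Proof:** For a reflexive space we recall the lexicographic construction. Well-order $X^*=\{p_\beta\}$ and put $C_0=C$. Let $C_{\beta+1}$ be the set of maximizers of $p_\beta$ on $C_\beta$, and take intersections at limit ordinals. By weak compactness and transfinite induction, these sets are nonempty and $(A+B)_\beta=A_\beta+B_\beta$. The final set is a single point, which defines $s(C)$.

Now suppose that $X$ is not reflexive and that $s$ is an additive selector. Take sequences as in (3), and apply Lemma 3.2 with $b_m=a_m-a_{m+1}$. We have $|\langle a_n,x\rangle|\le1$ on $D$. Since $(a_n)$ is bounded,
$$\langle a_n,x\rangle\to0\qquad\text{for every }x\in2D.\tag{4}$$
We shall build a set from pieces $B_1,B_2,\dots$ so that the selected point gives little weight to every piece. The weight of $B_k$ will be recorded by a coordinate $m_k$.

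Put $\delta_k=2^{-k-5}$, $\eta_1=1/40$ and $\eta_{k+1}=\delta_k\eta_k/16$. Then
$$\sum_k\delta_k=\frac1{32},\qquad8\sum_{i>k}\eta_i\le\delta_k\eta_k,\qquad8\sum_i\eta_i\le\frac14.$$

*Step 1: the centers.* By a diagonal argument, choose an infinite set $J_0$ of even integers such that $\lim_{m\in J_0}\int p_ip_j\,\nu_m(dp)$ exists for all $i,j$. The formula
$$[y]^2=\lim_{m\in J_0}\int\langle p,y\rangle^2\,\nu_m(dp)$$
defines a Hilbertian seminorm on $\operatorname{span}\{x_j\}$, with $[x_j]\le2$. In the associated Hilbert space, the sequence $(x_j)_{j\text{ odd}}$ has a weak cluster point. By Mazur's theorem, this point lies in the closed convex hull of every tail. We can therefore choose
$$y_k\in\operatorname{conv}\{x_j:j\text{ odd},\ j\ge k\}\quad\text{with}\quad[y_k-y_{k+1}]^2<\delta_k\eta_k^2.$$

*Step 2: the recording coordinates.* We choose inductively $m_k\in J_{k-1}$ and an infinite set $J_k\subset J_{k-1}\cap(m_k,\infty)$. With
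$$R_k=\overline{\operatorname{conv}}\{\pm x_j:j\notin J_k\cup\{m_k\}\},$$
we require
$$\kappa_{m_k}\le\delta_k\eta_k,\qquad\nu_{m_k}\{|\langle p,y_k-y_{k+1}\rangle|>\eta_k\}\le\delta_k,\qquad\nu_{m_k}\{\sigma_{R_k}(p)<1\}\le\delta_k.\tag{5}$$
The first two conditions hold for all large $m_k\in J_{k-1}$, by Lemma 3.2 and Chebyshev's inequality.

For the third, consider $1/\delta_k$ pairwise disjoint infinite candidates for $J_k$. If $R$ and $R'$ come from two different candidates, then $\max(\sigma_R,\sigma_{R'})=1$ on $\Omega_{m_k}$. The exceptional sets of different candidates are therefore disjoint, and one of them has measure at most $\delta_k$.

*Step 3: the set.* Define
$$B_k=y_k+\eta_kx_{m_k}+8\sum_{i<k}\eta_iR_i,\qquad C=\overline{\operatorname{conv}}\bigcup_kB_k.$$
Then $B_k\subset y_k+\frac14D$ and $C\subset2D$. The functional $b_{m_k}$ vanishes on every $y_l$, and on $R_i$ for $i\le k$. Consequently,
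$$b_{m_k}=\eta_k\ \text{ on }B_k,\qquad|b_{m_k}|\le\delta_k\eta_k\ \text{ on }B_l\quad(l\ne k).\tag{6}$$

Let $p\in\Omega_{m_k}$ lie outside both exceptional sets in (5). Then
$$\begin{aligned}\sigma_{B_{k+1}}(p)-\sigma_{B_k}(p)&=\langle p,y_{k+1}-y_k\rangle+\eta_{k+1}p_{m_{k+1}}-\eta_kp_{m_k}+8\eta_k\sigma_{R_k}(p)\\&\ge-\eta_k-\eta_k-2\eta_k+8\eta_k>0.\end{aligned}$$
Near $p$ we thus have $\sigma_C=\sup_{l\ne k}\sigma_{B_l}$, and (6) gives $\sigma_C'(p;b_{m_k})\le\delta_k\eta_k$. At all other points this derivative is at most $\eta_k$. Applying (2) to $\frac12C$, we obtain
$$\langle b_{m_k},s(C)\rangle\le\delta_k\eta_k+2\delta_k\eta_k+2\kappa_{m_k}\le5\delta_k\eta_k.\tag{7}$$

*Step 4: the contradiction.* Fix $n$. On $B_l$ we have $a_n\ge\frac34$ if $l\ge n$, and $a_n\ge-\frac14$ if $l<n$. Together with (6), this shows that
$$a_n+\sum_{k<n}\eta_k^{-1}b_{m_k}\ \ge\ \frac34-\frac1{32}$$
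on every $B_l$, and hence on $C$. Evaluating at $s(C)$ and using (7), we find
$$\langle a_n,s(C)\rangle\ge\frac34-\frac6{32}>\frac12$$
for every $n$. This contradicts (4). $\square$

## 4 Castaing Representations and Weak Continuity

**Theorem 4.1** *For a Banach space $X$, the following are equivalent:*

*(a) $X$ is separable and reflexive;*

*(b) there is an additive Castaing representation;*

*(c) there is an additive Castaing representation by weakly continuous selectors;*

*(d) there is a weakly continuous additive selector.*

**Proof:** Theorem 2.4 shows that (a) implies (c), and (c) implies (b) and (d). Both (b) and (d) imply reflexivity by Theorem 3.3. Under (b), the points $s_n(\mathbb B)$ are dense in $\mathbb B$, so $X$ is separable. It remains to derive separability from (d).

Let $s$ be a weakly continuous additive selector. Fix $u\in X$ and $b\in X^*$ with $\langle b,u\rangle=1$. Put
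$$\pi x=x-\langle b,x\rangle u,\qquad I=[0,u],\qquad\theta=\langle b,s(I)\rangle.$$
Let $\mathcal P$ be the family of polytopes $P$ with $b(P)=[0,1]$. For $P\in\mathcal P$, the function $g_P(p)=\max_{x\in P}|\langle p,\pi x\rangle|$ is weakly continuous on the weakly compact set $\mathbb B^*$. It satisfies $|\sigma_P-\sigma_I|\le g_P$.

Each of the families
$$\mathcal P_n^\pm=\{P\in\mathcal P:\ \pm(\langle b,s(P)\rangle-\theta)\ge1/n\}$$
is closed under Minkowski convex combinations. By continuity at $I$, its members have distance at least some $\varepsilon_n>0$ from $I$. Every convex combination of functions $g_P$ from one such family therefore has maximum at least $\varepsilon_n$ on $\mathbb B^*$.

Separating these combinations from the open convex set $\{g:\max g<\varepsilon_n\}$, we obtain Radon probabilities $\mu_n^\pm$ on $\mathbb B^*$ with $\int g_P\,d\mu_n^\pm\ge\varepsilon_n$ for $P\in\mathcal P_n^\pm$. Put $\mu=\sum_n2^{-n}(\mu_n^++\mu_n^-)$. Then
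$$P\in\mathcal P,\quad\int g_P\,d\mu=0\quad\Longrightarrow\quad\langle b,s(P)\rangle=\theta.\tag{8}$$

The operator $S:X\to L_2(\mu)$, $Sx=\langle\cdot,x\rangle$, maps weakly null sequences to norm null sequences, by dominated convergence. Since $X$ is reflexive, $S$ is compact and has separable range. Hence $Z=\ker b\cap\ker S$ is the common kernel of countably many functionals. If $\dim Z\le1$, then countably many functionals separate the points of $X$. By reflexivity their span is dense in $X^*$, and $X$ is separable.

Otherwise $Z$ contains a nondegenerate triangle $\Delta$. Let $\lambda$ be an affine function on $\Delta$ with range $[0,1]$. For $\eta>0$, consider the tilted triangle
$$\Delta_\eta=\{z+\eta\lambda(z)u:z\in\Delta\}.$$
Write $s(\Delta_\eta)=z_\eta+\eta\lambda(z_\eta)u$ with $z_\eta\in\Delta$. Applying (8) to $\eta^{-1}\Delta_\eta$ gives $\lambda(z_\eta)=\theta$. Letting $\eta\to0$, we obtain $\lambda(s(\Delta))=\theta$ for every such $\lambda$. The three barycentric coordinates give $\theta=\frac13$, while the pair $\lambda$, $1-\lambda$ gives $\theta=\frac12$. This case is therefore impossible. $\square$

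## 5 Norm Continuity of Additive Selectors

A weakly continuous selector is norm continuous at every compact set $C$. Indeed, if $C_k\to C$, the sequence $s(C_k)$ is relatively compact in norm. At noncompact sets, the answer depends on the space.

### 5.1 Spaces Without Norm Continuous Additive Selectors

Given a weakly null sequence of unit vectors $v_k$ and numbers $\varepsilon_k\in(0,\frac12]$ tending to $0$, put
$$\begin{gathered}B_k=v_k+(1-2\varepsilon_k)\mathbb B,\qquad W_k=v_k+(1+2\varepsilon_k)\mathbb B,\\C=\overline{\operatorname{conv}}\bigcup_lB_l,\qquad C_k=\overline{\operatorname{conv}}(C\cup W_k).\end{gathered}\tag{9}$$
All these sets lie in $3\mathbb B$, and $d_{\rm H}(C_k,C)\le4\varepsilon_k$.

**Example 5.1** In an infinite-dimensional separable reflexive space, none of the maps $\mathrm{St}_\alpha$, $\alpha\in\mathcal M$, is norm continuous. The support of $\alpha$ is norm compact and omits $0$. We can therefore arrange that $|\langle p,v_k\rangle|\le\varepsilon_k\|p\|$ on it. Then $\sigma_C(p)\le\|p\|<\sigma_{W_k}(p)$ there, and so
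$$\mathrm{St}_\alpha(C_k)=v_k+(1+2\varepsilon_k)\mathrm{St}_\alpha(\mathbb B).$$
This sequence does not converge in norm.

The example reflects the difference between Gâteaux and Fréchet differentiability almost everywhere; compare [10]. In many spaces, sets of the form (9) defeat every additive selector.

A sequence $(y_l)$ is *uniformly weakly null* if for every $\varepsilon>0$ there is $N(\varepsilon)$ such that each $p\in X^*$ satisfies $|\langle p,y_l\rangle|>\varepsilon\|p\|$ for at most $N(\varepsilon)$ indices $l$. Orthonormal sequences have this property. So do disjointly supported unit vectors in $\ell_p$ or $L_p$, for $1<p<\infty$.

**Theorem 5.2** *If a Banach space contains a uniformly weakly null sequence of unit vectors, then it has no norm continuous additive selector.*

**Proof:** Let $(y_l)$ be such a sequence and let $s$ be an additive selector. By Theorem 3.3, $X$ is reflexive. For an infinite $J\subset\mathbb N$ and $0<\varepsilon\le1$, put
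$$U(J,\varepsilon)=\Big\{p:\ \sup_{l\in J}|\langle p,y_l\rangle|>\varepsilon\|p\|\Big\}.$$
Let $c(J,\varepsilon)$ be the supremum of $\|s(A)-s(A')\|$ over all $A,A'\subset3\mathbb B$ in $\mathcal C(X)$ whose support functions agree outside $U(J,\varepsilon)$.

We claim that every infinite $J$ contains an infinite $J'$ with $c(J',\varepsilon)\le\varepsilon$. Otherwise, split $J$ into infinitely many infinite sets $J^i$. For each of them choose a corresponding pair $A_i,A_i'$ such that $z_i=s(A_i)-s(A_i')$ has norm greater than $\varepsilon$. Lemma 3.1 applies with
$$Q=3\mathbb B,\quad P_i=\overline{\operatorname{conv}}\{\pm y_l:l\in J^i\},\quad\theta_0=\varepsilon/6,\quad\theta_1=\varepsilon/3,\quad N=N(\varepsilon/2).$$
So the sums $\sum_{i\le n}\pm z_i$ are uniformly bounded. By reflexivity, every subseries of $\sum z_i$ converges weakly. The Orlicz–Pettis theorem gives $\|z_i\|\to0$, a contradiction.

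Put $\varepsilon_k=2^{-k-2}$. By the claim, there are infinite sets $J_1\supset J_2\supset\cdots$ with $c(J_k,\varepsilon_k)\le\varepsilon_k$. Choose increasing $l_k\in J_k$, put $v_k=y_{l_k}$, and form the sets (9). Outside $U_i=U(J_i,\varepsilon_i)$ we have $|\langle p,v_l\rangle|\le\varepsilon_i\|p\|$ for all $l\ge i$.

For $1\le i\le k$, let
$$C_{k,i}=\overline{\operatorname{conv}}\Big(W_k\cup\bigcup_{l\ge i}B_l\Big),$$
so that $C_{k,1}=C_k$. If $i<k$ and $p\notin U_i$, then $\sigma_{B_i}(p)\le(1-\varepsilon_i)\|p\|\le\sigma_{W_k}(p)$. Hence $\|s(C_{k,i})-s(C_{k,i+1})\|\le\varepsilon_i$. If $l\ge k$ and $p\notin U_k$, then $\sigma_{B_l}(p)\le(1+\varepsilon_k)\|p\|\le\sigma_{W_k}(p)$. Hence $\|s(C_{k,k})-s(W_k)\|\le\varepsilon_k$. Adding these estimates gives
$$\|s(C_k)-v_k-(1+2\varepsilon_k)s(\mathbb B)\|\le\tfrac14.$$

If $s(C_k)$ converged in norm, some $w\in X$ would satisfy $\limsup\|v_k-w\|\le\frac14$. Since $v_k\to0$ weakly, $\|w\|\le\frac14$. This is incompatible with $\|v_k\|=1$, so $s$ is not norm continuous at $C$. $\square$

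### 5.2 Tsirelson's Space

In this subsection $X$ is separable and reflexive, so $\mathbb B^*$ is weakly metrizable. A *weakly null tree of height $n$* is a family $(f_t)$ indexed by the nonempty sequences $t$ of at most $n$ positive integers. It is required that $f_{(t,k)}\to0$ weakly as $k\to\infty$ for every $t$ of length less than $n$, including the empty sequence. We write $t|i$ for the first $i$ terms of $t$.

**Definition 5.3** The space $X^*$ is *asymptotic $c_0$* if there is $M\ge1$ such that, for every $n$, each weakly null tree of height $n$ in $\mathbb B^*$ has a branch $t\in\mathbb N^n$ with
$$\|f_{t|1}+\dots+f_{t|n}\|\le M.$$

This is equivalent to summability of the Szlenk index of $X^*$ [3, Theorem 4.1]. The basic example is $X=T$, the Tsirelson space of Figiel and Johnson [5], whose dual is the original space of [14]. It is infinite-dimensional, separable and reflexive. In $T^*$, any $n$ successive blocks of the basis that have norm at most $1$ and start after coordinate $n$ have a sum of norm at most $2$. A gliding hump argument then gives the condition with $M=3$.

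To remove the discontinuity of Example 5.1, we perturb $p$ by functionals that tend weakly to zero but still detect every weakly null sequence of unit vectors.

**Lemma 5.4** *Let $X^*$ be asymptotic $c_0$ with constant $M$. There is an ultrafilter $\mathcal U$ on $\mathbb B^*$, converging weakly to $0$, such that*
$$\lim_{f,\mathcal U}\ \sup_k\langle f,y_k\rangle\ge\frac1{3M}\tag{10}$$
*for every weakly null sequence $(y_k)$ in $X$ with $\|y_k\|\ge1$. Moreover, for all $n$ and all real $r_1,\dots,r_n$,*
$$\lim_{f_n,\mathcal U}\cdots\lim_{f_1,\mathcal U}\Big\|\sum_{i=1}^nr_if_i\Big\|\le M\max_i|r_i|.\tag{11}$$

**Proof:** Consider the sets $\{f\in\mathbb B^*:\sup_k\langle f,y_k\rangle\ge1/(3M)\}$, together with the weak neighborhoods of $0$ in $\mathbb B^*$. For (10), it suffices to show that they have the finite intersection property.

Take $n$ such sequences $(y^i_k)_k$ and an absolutely convex weak neighborhood $V$ of $0$. Choose norming functionals $g_k^i\in\mathbb B^*$ for $y_k^i$. After passing to subsequences, $g_k^i\to g^i$ weakly. The functionals $f_k^i=(g_k^i-g^i)/2$ lie in $\mathbb B^*$ and are weakly null in $k$. Dropping finitely many terms, we have $\langle f_k^i,y_k^i\rangle\ge\frac25$.

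We build a tree by induction on the length of $t=(k_1,\dots,k_i)$. Put $f_t=f_l^i$ and $y_t=y_l^i$, where $l\ge k_i$ is so large that $f_t\in V/n$ and
$$|\langle f_t,y_{t|j}\rangle|\le\frac1{15n},\qquad|\langle f_{t|j},y_t\rangle|\le\frac1{15n}\qquad(j<i).$$
The tree $(f_t)$ is weakly null. For a branch given by Definition 5.3, the functional $f=M^{-1}\sum_if_{t|i}$ lies in $V\cap\mathbb B^*$. It satisfies $\langle f,y_{t|i}\rangle\ge M^{-1}(\frac25-\frac1{15})=1/(3M)$ for every $i$. This proves the finite intersection property.

Suppose that $\max|r_i|\le1$ and that the limit in (11) exceeds $M$. Every member of $\mathcal U$ contains a weakly null sequence. We can thus choose a weakly null sequence of values $f_n$ for which the remaining iterated limit exceeds $M$. For each of them, choose such a sequence of values $f_{n-1}$, and so on. The vectors $r_if_i$ form a weakly null tree in $\mathbb B^*$ all of whose branch sums have norm greater than $M$. This contradicts Definition 5.3. $\square$

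Iterated limits of this kind are familiar from the theory of types of Krivine and Maurey [7]. We apply them to support functions.

**Theorem 5.5** *Let $X$ be separable and reflexive, and let $X^*$ be asymptotic $c_0$. Then $X$ has an additive Castaing representation by norm continuous selectors. These selectors agree with $\mathrm{St}_\alpha$, $\alpha\in\mathcal M$, on compact sets.*

**Proof:** *Step 1: the potential.* For a finitely supported sequence $r=(r_1,\dots,r_n,0,\dots)$, put
$$\Phi_C(p,r)=\lim_{f_n,\mathcal U}\cdots\lim_{f_1,\mathcal U}\ \sigma_C\Big(p+\sum_{i=1}^nr_if_i\Big),$$
where the limit in $f_1$ is taken first. Trailing zeros do not affect the value. This function is convex in $(p,r)$ and additive in $C$. By (11),
$$\begin{aligned}|\Phi_C(p,r)-\Phi_C(p',r')|&\le\|C\|\big(\|p-p'\|+M\|r-r'\|_\infty\big),\\|\Phi_A(p,r)-\Phi_B(p,r)|&\le d_{\rm H}(A,B)\big(\|p\|+M\|r\|_\infty\big).\end{aligned}\tag{12}$$
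Hence $\Phi_C$ extends to $X^*\times c_0$ with the same properties. Put $\tau=(2^{-j})_{j\ge1}$ and
$$\varphi_C(p)=\Phi_C(p,\tau).$$
Since $\Phi_C(p,0)=\sigma_C(p)$, the estimates (12) show that this is a potential. If $C$ is compact, then $\mathcal U$ converges to $0$ uniformly on $C$, so $\varphi_C=\sigma_C$.

Let $\tau^m$ be the truncation of $\tau$ after $m$ terms. By the definition and by weak lower semicontinuity of continuous convex functions,
$$\Phi_C(p,\tau^m)=\lim_{f,\mathcal U}\Phi_C(p+2^{-m}f,\tau^{m-1})\ge\Phi_C(p,\tau^{m-1}).$$
These numbers increase to $\varphi_C(p)$. Therefore
$$\lim_{f,\mathcal U}\Phi_C(p+2^{-m}f,\tau^{m-1})\le\varphi_C(p)\qquad(m\ge1).\tag{13}$$

*Step 2: weakly convergent subgradients converge in norm.* Let $C_k\to C$ and $x_k\in\partial\varphi_{C_k}(p)$, and let $x_k\to x$ weakly. Suppose, after passing to a subsequence, that $\|x_k-x\|\ge\varepsilon>0$ for all $k$.

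By the Hahn–Banach theorem, there are $\lambda^k\in c_0^*=\ell_1$ with $(x_k,\lambda^k)\in\partial\Phi_{C_k}(p,\tau)$. By (12), $\|\lambda^k\|_1\le M\|C_k\|$. Along a further subsequence, $\lambda^k$ converges weak* to some $\lambda\in\ell_1$.

Fix $m$. For every $f\in\mathbb B^*$, the subgradient inequality reads
$$\Phi_{C_k}(p+2^{-m}f,\tau^{m-1})\ge\varphi_{C_k}(p)+2^{-m}\langle f,x_k\rangle-\sum_{j\ge m}2^{-j}\lambda_j^k.$$
Using (12), we deduce
$$\Phi_C(p+2^{-m}f,\tau^{m-1})\ge\varphi_C(p)+2^{-m}\langle f,x_k\rangle-2^{1-m}\sup_{j\ge m}|\lambda_j|-e_k,\tag{14}$$
where $e_k\to0$ and $e_k$ does not depend on $f$.

Since $\lim_{f,\mathcal U}\langle f,x\rangle=0$, property (10) applied to $((x_k-x)/\varepsilon)_{k\ge k_0}$ gives
$$\lim_{f,\mathcal U}\ \sup_{k\ge k_0}\langle f,x_k\rangle\ge\frac\varepsilon{3M}\qquad\text{for every }k_0.$$
In (14), take the supremum over $k\ge k_0$, then the limit along $\mathcal U$, and then let $k_0\to\infty$. Comparison with (13) yields
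$$\frac\varepsilon{3M}\le2\sup_{j\ge m}|\lambda_j|.$$
This holds for every $m$, which is impossible for $\lambda\in\ell_1$. Hence $x_k\to x$ in norm.

*Step 3: the selectors.* By Theorem 2.4, the maps $\mathrm{St}^\varphi_\alpha$ form an additive Castaing representation. By Step 2, the convergence in (1) holds in norm. Dominated convergence shows that each $\mathrm{St}^\varphi_\alpha$ is norm continuous. $\square$

The space $T^*$ also plays a special role in the Fréchet differentiability theory of Lindenstrauss and Preiss [8]. Their exceptional sets are $\Gamma$-null sets. Here an integral requires a fixed probability measure, and Example 5.1 shows that the support function itself then has to be changed.

**Remark 5.6** By a dichotomy going back to Rosenthal (see [9]), a normalized weakly null sequence has a subsequence that is uniformly weakly null or generates an $\ell_1$ spreading model. Theorems 4.1 and 5.2 thus give a necessary condition for a norm continuous additive selector: $X$ is separable and reflexive, and every normalized weakly null sequence has a subsequence with an $\ell_1$ spreading model. The hypothesis of Theorem 5.5 is the dual form of a uniform version of this condition, with trees in place of sequences. We do not settle the case of spaces that satisfy the first condition but not the second.

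## 6 Multifunctions and Averages of Random Sets

A multifunction $F$ on a convex set, with values in $\mathcal C(X)$, is *affine* if $F(\lambda t+(1-\lambda)t')=\lambda F(t)+(1-\lambda)F(t')$ for $\lambda\in[0,1]$.

**Corollary 6.1** *Consider affine, $d_{\rm H}$-continuous multifunctions defined on convex subsets of normed spaces, with values in $\mathcal C(X)$.*

*(a) All of them have an affine selection if and only if $X$ is reflexive.*

*(b) All of them have a Castaing representation by weakly continuous affine maps if and only if $X$ is separable and reflexive.*

*(c) For $X=T$, all of them have a Castaing representation by norm continuous affine maps. For $X=\ell_2$, there is a Lipschitz one with no norm continuous affine selection.*

**Proof:** For the existence statements, compose $F$ with the selectors of Theorems 3.3, 4.1 and 5.5. For the others, identify $\mathcal C(X)$ with a convex cone in $\ell_\infty(\mathbb B^*)$ by means of support functions, and take $F(C)=C$. This multifunction is affine and isometric. An affine selection of it vanishes at $\{0\}$ and is therefore an additive selector. Theorems 3.3, 4.1 and 5.2 now apply. $\square$

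For averages of random sets, additivity can replace the differentiability used in the delta method. Such averages arise, for example, as subdifferentials of sample averages of continuous convex objectives.

Let $X$ be separable and reflexive, and let $F$ be a random set with values in $\mathcal C(X)$. This means that $\{F\cap V\ne\emptyset\}$ is an event for every open $V$. If $\mathbb E\|F\|<\infty$, the expectation $\mathbb EF\in\mathcal C(X)$ is defined by $\sigma_{\mathbb EF}=\mathbb E\sigma_F$.

**Corollary 6.2** *In this setting, the maps $\mathrm{St}_\alpha(F)$, $\alpha\in\mathcal M$, are measurable and form a Castaing representation of $F$. If $\mathbb E\|F\|<\infty$, then $\mathbb E\,\mathrm{St}_\alpha(F)=\mathrm{St}_\alpha(\mathbb EF)$. If, in addition, $X$ is a Hilbert space, $\mathbb E\|F\|^2<\infty$, and $F_1,F_2,\dots$ are independent copies of $F$, then*
$$\sqrt n\Big[\mathrm{St}_\alpha\Big(\frac1n\sum_{i=1}^nF_i\Big)-\mathrm{St}_\alpha(\mathbb EF)\Big]$$
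*converges in distribution to the centered Gaussian vector with the covariance of $\mathrm{St}_\alpha(F)$.*

**Proof:** For each $q\in X^*$,
$$\langle q,\mathrm{St}_\alpha(F)\rangle=\lim_{k\to\infty}\int k\big(\sigma_F(p+q/k)-\sigma_F(p)\big)\,\alpha(dp).$$
The integrand is jointly measurable and bounded in absolute value by $\|q\|\,\|F\|$. The Pettis theorem gives measurability. Fubini's theorem and dominated convergence give the formula for the expectation. By additivity, the expression in the statement equals
$$n^{-1/2}\sum_{i=1}^n\big(\mathrm{St}_\alpha(F_i)-\mathbb E\,\mathrm{St}_\alpha(F)\big),$$
and the central limit theorem in Hilbert space applies. $\square$

In infinite dimensions, this limit theorem holds although $\mathrm{St}_\alpha$ is not norm continuous. No limit theorem for the sets themselves is assumed.
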